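# Reversing the sharpness-diversity trade-off: flat ensembles below a critical radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu et al. (2024) found that flattening the members of a deep ensemble makes them more alike. We ask whether flatness can instead force them to disagree, and show that it can. We solve a two-layer ReLU network with logistic loss and weight decay on orthogonal inputs. Across ensembles of minimizers, mini-batch sharpness is asymptotically a linear function of diversity, and the slope changes sign at an explicit perturbation radius. For batch size $b$, the critical value of the rescaled radius is $t_c=b-1-\sqrt{b(b-2)}$. Above it, the minimizers of the sharpness-aware (SAM) objective have vanishing diversity, as the known trade-off predicts. Below it they have maximal diversity, however wide the network is. The reversal also occurs in training. From a random initialization of width $N$, SGD gives diversity $O(1/N)$. SAM with small step size and radius instead selects one of $2^{d-1}$ two-neuron predictors uniformly at random, where $d$ is the input dimension. This effect disappears if the ascent step is not normalized.

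## 1 Introduction

An ensemble works well when its members are accurate and make different errors. SAM (Foret et al., 2021) improves individual networks by steering them toward flat minima. Lu et al. (2024) observed that it also reduces their diversity. They named this the sharpness-diversity trade-off, supported it with experiments and an analysis of least squares, and designed SharpBalance to lessen it.

In their least-squares model there is one minimizer, and diversity decays as training approaches it. Their analysis also omits weight decay and the normalization in SAM's ascent step. A neural network has many minimizers, and flatness chooses among them. We therefore ask: *when flatness chooses among equally good solutions, must it make independent runs agree, or can it force them apart?*

**Averaging can make a network sharper.** Take two two-layer ReLU networks with the same outputs on an arbitrary training set. Place them side by side and divide all weights by $\sqrt2$. The new network computes their average, and on each batch its squared gradient norm is the average of theirs. To first order, mini-batch sharpness is the expected gradient norm, without the square. By concavity, the merged network is at least as sharp as the two networks are on average. Flatness can thus favor committing to one solution. If the solutions are related by a symmetry of the data, different runs will commit to different ones.

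**The sign depends on the radius.** At larger radii two effects oppose this one. The loss is convex in the output, and the perturbation can concentrate on part of the batch. We resolve the competition exactly in one model.

We make three contributions.

- **A trade-off with either sign.** We compute the slope of sharpness against diversity for every symmetric ensemble of minimizers (Theorem 1).
- **A phase transition.** For every batch size, we find the radius at which the global minimizers of the SAM objective pass from maximal to vanishing diversity (Theorem 2).
- **Reversal during training.** We prove that the usual stochastic SAM update raises diversity from $O(1/N)$ to its maximum, and that the unnormalized update does not (Theorem 3).

Appendix A places these results among earlier work.

## 2 Background

**Preliminaries.** We train both layers of
$$f_\theta(x)=\sum_{j=1}^N a_j(w_j^\top x)_+,\qquad x\in\mathbb R^d .$$
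The task is binary classification. An input has two patches, one holding a signal from $\mathcal X=\{\pm e_1,\dots,\pm e_d\}$ and the other equal to zero. The label says which patch holds the signal. The logit is the difference between the values of $f_\theta$ on the two patches. Since $f_\theta(0)=0$, the logistic loss on an example with signal $x$ is $\ell(f_\theta(x))$, where $\ell(u)=\log(1+e^{-u})$.

A batch $B$ consists of $b$ distinct basis vectors, chosen uniformly and given independent random signs. We take $2\le b\le d$ and write
$$L_B(\theta)=\frac1b\sum_{x\in B}\ell(f_\theta(x)),\qquad L=\mathbb E_BL_B .$$
The weight decay satisfies $0<\lambda<1/(8\sqrt d)$. Put $\beta=4\lambda\sqrt d$ and define $\gamma>0$ by $-\ell'(\gamma)=\beta$. Thus $\gamma\to\infty$ as $\lambda\to0$.

**Diversity metric.** An *ensemble* is a probability distribution of $\theta$. It is *symmetric* if it is unchanged when one input coordinate is negated in all the $w_j$. Training from a sign-symmetric initialization produces a symmetric ensemble. Following Lu et al., we use the variance of predictions on out-of-distribution inputs:
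$$\mathbb D=\gamma^{-2}\,\mathbb E_x\operatorname{Var}_\theta f_\theta(x).$$
Here $x$ is uniform on the superpositions $\pm e_i\pm e_k$ with $i\ne k$.

**Sharpness metric.** We use worst-case sharpness on batches:
$$\kappa(\theta;\rho)=\mathbb E_B\max_{\|\varepsilon\|_2\le\rho}L_B(\theta+\varepsilon)-L(\theta).$$

**Ensembling.** Ensembles average logits. The ensemble improvement rate (EIR) is the fraction of the mean member error that averaging removes (Theisen et al., 2023).

**Sharpness-aware minimization.** The SAM objective is $J_\rho=L+\kappa(\cdot\,;\rho)+\lambda\|\theta\|^2$. The SAM update, with an independent batch at each step, is
$$\theta\leftarrow\theta-\eta\Big[\nabla L_B\Big(\theta+\rho\frac{\nabla L_B(\theta)}{\|\nabla L_B(\theta)\|}\Big)+2\lambda\theta\Big].\tag{1}$$
The case $\rho=0$ is SGD with weight decay.

## 3 Theoretical Analysis of the Reversed Trade-off

We first describe the solutions among which flatness chooses, and then determine its choice. Proofs are in Appendix B.

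**Minimizers without SAM.** Let $s_j\in\{\pm1\}^d$ be the sign pattern of $w_j$, with $\operatorname{sign}0=1$. Define
$$p_j=\frac{a_j^2}{\sum_k a_k^2},\qquad C=\sum_jp_js_js_j^\top,\qquad q(C)=\frac1{d(d-1)}\sum_{i\ne k}C_{ik}^2 .$$
We call a predictor *collapsed* if it equals $\gamma|s^\top x|$ for a single $s\in\{\pm1\}^d$.

**Proposition 1 (Minimizers of the Regularized Loss).** *For $N\ge2$, the set $\mathcal M$ of minimizers of $J_0$ is given by*
$$a_j\ge0,\qquad w_j=a_js_j/\sqrt d,\qquad \sum_ja_j^2=2\gamma\sqrt d,\qquad\sum_jp_js_j=0 .$$
*These networks compute $f_\theta(x)=\gamma\sum_jp_j|s_j^\top x|$. A symmetric ensemble on $\mathcal M$ has $\mathbb D=\mathbb E\,q(C)\in[0,1]$, and $\mathbb D=1$ exactly when almost every member is collapsed.*

All these minimizers have the same training predictions and the same norm. They also have the same per-sample gradient norms, which are the scores used by SharpBalance. They differ in the correlations between the gradients of different samples.

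**Sharpness as a function of diversity.** We let $\lambda\to0$ while fixing the rescaled radius
$$t=\rho\sqrt{\gamma\sqrt d/b}\,.$$
On $\mathcal M$ this equals $\rho\|\theta\|/(2\sqrt b)$. In this regime the perturbation multiplies the batch loss by a constant factor, which is about $e^t$ when $t<2/b$ and $d$ is large. Set
$$t_c=b-1-\sqrt{b(b-2)} .$$

**Theorem 1 (Slope of the Trade-off).** *Fix $b\ge2$ and $0<t<2/b$, and let $d$ be sufficiently large. Every symmetric ensemble on $\mathcal M$ satisfies*
$$\frac{\mathbb E\,\kappa}{\ell(\gamma)}=e^{t\sqrt{1+(b+1)/(2d)}}-1+\frac{\Lambda_b(t)+O(1/d)}{d^2}\,\mathbb D+o(1),$$
*where*
$$\Lambda_b(t)=\frac{(b-1)\,t\,e^t}{16\,b\,(1-t)}\Big[2(b-2)t-(1-t)^2\Big].$$
*The constant in $O(1/d)$ depends only on $b$ and $t$. The $o(1)$ term tends to zero as $\lambda\to0$, uniformly over widths and ensembles.*

The slope is negative for $t<t_c$, so there the flatter ensembles are the more diverse ones. It is positive for $t_c<t<2/b$, a range that is nonempty for all $b\ge3$.

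**Minimizers of the SAM objective.** The slope is small, but it decides which networks minimize $J_\rho$. The next theorem minimizes over all parameters and covers every $t\ne t_c$.

**Theorem 2 (Diversity of SAM Minimizers).** *Fix $b\ge2$ and $t>0$ with $t\neq t_c$, and let $d\ge d_0(b,t)$. As $\lambda\to0$, uniformly over widths $N\ge2d$ and symmetric ensembles of global minimizers of $J_\rho$,*
$$\mathbb D\to\begin{cases}1,&t<t_c,\\0,&t>t_c.\end{cases}$$
*For $t<t_c$, the minimizers also satisfy $\min_s\sup_{\|x\|\le1}\big|f_\theta(x)/\gamma-|s^\top x|\big|\to0$ uniformly.*

Below the threshold, any sign-symmetric procedure that minimizes the SAM objective must produce a maximally diverse ensemble. Extra width does not prevent this. We have $t_c=1$ for $b=2$, $t_c\approx0.127$ for $b=5$, and $t_c\sim1/(2b)$ for large $b$. With large batches, the direction reported by Lu et al. therefore holds at all but small radii.

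## 4 Training with SAM

We now study the update (1). Proofs are in Appendix C. All parameters are initialized independently, with $\sqrt N a_j$ uniform on $(0,1)$ and $\sqrt Nw_{ji}$ uniform on $(-1,1)$. Write $f^{(k)}$ for the predictor after $\lfloor k\rfloor$ steps, and let
$$f^{\rm avg}(x)=\gamma\,2^{-d}\sum_{s\in\{\pm1\}^d}|s^\top x| .$$

**Theorem 3 (Diversity of SGD and SAM).** *Fix $d$, $b$ and $\lambda$. There are $c,K>0$ such that, for all large $N$, a sign-symmetric set $\mathcal E_N$ of initializations has probability at least $1-Ke^{-cN}$ and the following properties. The limits exist for almost every initialization in $\mathcal E_N$. Limits in $\eta$ are in probability over the batches, and ensembles are conditioned on $\mathcal E_N$.*

*(a) For SGD, $f^{\rm SGD}=\lim_{T\to\infty}\lim_{\eta\to0}f^{(T/\eta)}$ satisfies*
$$\mathbb E\sup_{\|x\|\le1}|f^{\rm SGD}(x)-f^{\rm avg}(x)|^2\le K/N .$$
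*In particular, $\mathbb D=O(1/N)$.*

*(b) For SAM,*
$$\lim_{T\to\infty}\lim_{\rho\to0}\lim_{\eta\to0}f^{(T/(\rho\eta))}(x)=\gamma|s^\top x|,$$
*where $\pm s$ is uniform over the $2^{d-1}$ antipodal pairs of sign patterns. In particular, $\mathbb D=1$.*

*(c) If the ascent step in (1) is not normalized, or if batches of size one are used, the limit in (b) equals $f^{\rm SGD}$.*

The collapsed networks are exactly the elements of $\mathcal M$ with the smallest first-order sharpness $\mathbb E_B\|\nabla L_B\|$. So SAM lowers sharpness and raises diversity in the same run. Part (c) shows that an analysis of the unnormalized update would miss this.

**Corrupted inputs.** The diversity in (b) is large enough to change classification errors.

**Corollary 1 (Ensemble Improvement).** *Add independent noise, uniform on $\{\pm\sigma\}^d$, to both patches, where $0<\sigma<1/2$. The error of each collapsed predictor tends to $1/2$ as $d\to\infty$. Their average $f^{\rm avg}$ has error zero for every $d$. Hence the SAM ensemble in Theorem 3(b) has $\mathrm{EIR}=1$ for all large $d$.*

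Here SAM harms each member out of distribution, and ensembling removes the harm.

## 5 Conclusion

The sharpness-diversity trade-off has no fixed sign, even for one architecture and one dataset. In our model, flatness forces disagreement below the radius $t_c$ and agreement above it. The reversal comes from the square root in the mini-batch gradient norm, and normalized SAM realizes it from a random initialization.

**Limitations.** We solve one symmetric dataset, in the stated limits, and report no experiments. The vanishing diversity in Theorem 2 refers to superpositions of two signals. Theorem 3 assumes positive initial output weights and a width exponential in $d$. It treats small radii only, and we do not locate a threshold for the one-step update (1). Finally, we study the sharpness that SAM minimizes. The experiments of Lu et al. measure an adaptive version, which our results do not cover.

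# Appendix

## A Related work

**Ensembling.** Ramé et al. (2022), Bui et al. (2024) and Lu et al. (2024) all discuss a loss of diversity under SAM. Springer et al. (2024) show that SAM can balance redundant features within one network, which is a different notion from variation between runs. We know of no earlier theorem in which flatness forces diversity between runs.

**Implicit bias of SAM.** The role of batch size was identified by Foret et al. (2021) and studied by Andriushchenko and Flammarion (2022). Wen et al. (2023) derive limiting flows near zero loss for full batches and for batches of size one. Compagnoni et al. (2023) and Luo et al. (2025) identify the regularizer $\mathbb E_B\|\nabla L_B\|$, and Dai et al. (2023) show that normalization matters near minimizers. Andriushchenko et al. (2023) observe that SAM lowers feature rank and explain this through a term in a single update. Theorem 3 proves a complete collapse in our model by a different mechanism, which is absent at batch size one.

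**Techniques.** Boursier et al. (2022, 2026) analyze ReLU networks on orthogonal inputs through their activation patterns. Our reduction to a flow on minimizers follows Li et al. (2022). Volume arguments are classical for replicator dynamics (Hofbauer and Sigmund, 1998). The uniform bound on $h$ in Appendix C resembles Stewart's (1989) bound for weighted least squares.

## B Proofs for Section 3

### B.1 Proof of Proposition 1

For any $\theta$, put
$$r_j=w_j-a_js_j/\sqrt d,\qquad \Delta^2=\sum_j\|r_j\|^2,\qquad M=\sum_ja_j^2 .$$
The mean of $f_\theta$ over $\mathcal X$ is $\bar f=\frac1{2d}\sum_ja_j\|w_j\|_1$. Expanding $\Delta^2$ gives
$$\|\theta\|^2=4\sqrt d\,\bar f+\Delta^2,\qquad J_0=\frac1{2d}\sum_{x\in\mathcal X}\big[\ell(f_\theta(x))+\beta f_\theta(x)\big]+\lambda\Delta^2.\tag{2}$$
Each bracket is minimized only at $f_\theta(x)=\gamma$. If $\Delta=0$, then $a_j\ge0$ and
$$f_\theta(x)=\frac M{2\sqrt d}\sum_jp_j\big(|s_j^\top x|+s_j^\top x\big).$$
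This equals $\gamma$ on $\mathcal X$ exactly when $M=2\gamma\sqrt d$ and $\sum_jp_js_j=0$. Two opposite neurons meet these conditions, so they describe $\mathcal M$.

On $\mathcal M$ we have $f_\theta(z_ie_i+z_ke_k)=\gamma(1+z_iz_kC_{ik})$ for signs $z_i,z_k$. Symmetry gives $\mathbb EC_{ik}=0$, so $\mathbb D=\mathbb E\,q(C)$. Finally, $q(C)=1$ exactly when the weights are carried by one pair $\pm s$. ∎

### B.2 Reduction to a problem of fixed dimension

For a probability vector $\pi\in\mathbb R^b$, let $\mathrm{KL}(\pi)=\sum_i\pi_i\log(b\pi_i)$. For a positive semidefinite $b\times b$ matrix $\Gamma$ and $\delta\in\mathbb R^b$, define
$$W(\Gamma,\delta)=\max_\pi\exp\Big(t\sqrt{b\,\pi^\top\Gamma\pi}-\pi^\top\delta-\mathrm{KL}(\pi)\Big).\tag{3}$$
For a batch $B=\{z_ie_i:i\in I\}$, let $\Gamma_B(C)$ have entries
$$\mathbf 1_{i=k}+\frac{1+z_iz_kC_{ik}}{2d},\qquad i,k\in I.$$
Note that $\Gamma_B(C)\succeq\mathbf I$. For $\delta\in\mathbb R^{\mathcal X}$, set $R(C,\delta)=\mathbb E_BW(\Gamma_B(C),\delta_B)$.

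**Lemma 1.** *Fix $d,b,t$ and write $\delta_x=f_\theta(x)-\gamma$ for $x\in\mathcal X$. As $\lambda\to0$, uniformly over widths and over networks with $\Delta$ and $\delta$ bounded by a fixed constant,*
$$\frac{L+\kappa}\beta=R(C,\delta)+o(1),\qquad \sup_{\|x\|\le1}\Big|\frac{f_\theta(x)}\gamma-\sum_jp_j|s_j^\top x|\Big|=o(1).$$

*Proof.* The norms of the two layers differ by at most $\Delta$. Hence (2) gives $M=2\gamma\sqrt d+O(\sqrt\gamma)$. For $\|x\|\le1$,
$$\big|(w_j^\top x)_+-a_j(s_j^\top x)_+/\sqrt d\big|\le2\|r_j\|.$$
For $a_j\ge0$ this is the Lipschitz property of the ReLU. For $a_j<0$ it follows from $|a_j|,\|w_j\|\le\|r_j\|$. By Cauchy–Schwarz,
$$f_\theta(x)/\gamma=\sum_jp_j\big(|s_j^\top x|+s_j^\top x\big)+O(\gamma^{-1/2}).$$
Taking $x=e_i$ shows that $\sum_jp_js_j=O(\gamma^{-1/2})$. This proves the second claim.

For $x=z_ie_i$, let $\chi_{jx}=\mathbf 1[s_{ji}=z_i]$. Let $g_x$ be the vector with $a_j$-component $\chi_{jx}|w_{ji}|$ and $w_j$-component $\chi_{jx}a_jx$. We claim that for $\|\varepsilon\|\le\rho$,
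$$|f_{\theta+\varepsilon}(x)-f_\theta(x)-\langle g_x,\varepsilon\rangle|\le\rho^2+\sqrt d\,(\rho^2+\rho\Delta).\tag{4}$$
Products of perturbations in the two layers contribute at most $\rho^2$. Let $\omega_j$ be the perturbation of $w_{ji}$. The remaining error from neuron $j$ is at most $|a_j\omega_j|$, and it vanishes unless $|w_{ji}|\le|\omega_j|$. In that case $|a_j|\le\sqrt d(|\omega_j|+|r_{ji}|)$. Summing gives (4), whose right side is $o(1)$.

For $x=z_ie_i$ and $x'=z_ke_k$ in the same batch,
$$\langle g_x,g_{x'}\rangle=M\Big(\frac1d+\mathbf 1_{i=k}\Big)\sum_jp_j\chi_{jx}\chi_{jx'}+O(\sqrt\gamma).$$
The last sum is $(1+z_iz_kC_{ik})/4+o(1)$. The Gram matrix of the batch is therefore
$$\gamma\sqrt d\,\big(\Gamma_B(C)+o(1)\big).\tag{5}$$
In particular, $\rho\|g_x\|=O(1)$. Since $\ell(\gamma+u)/\beta\to e^{-u}$ locally uniformly,
$$\beta^{-1}\max_\varepsilon L_B(\theta+\varepsilon)=\max_{\|\varepsilon\|\le\rho}\frac1b\sum_{x\in B}e^{-\delta_x-\langle g_x,\varepsilon\rangle}+o(1).$$
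Apply the Gibbs formula $\log\frac1b\sum_ie^{y_i}=\max_\pi(\pi^\top y-\mathrm{KL}(\pi))$ and maximize over $\varepsilon$ first. Since $\rho^2\gamma\sqrt d=t^2b$, the result is $W(\Gamma_B(C),\delta_B)+o(1)$. ∎

### B.3 Proof of Theorem 1

Put $\nu=1/(2d)$ and $\Gamma_\nu=(1+\nu)\mathbf I+\nu\mathbf 1\mathbf 1^\top$. For a fixed index set $I$,
$$\Gamma_B(C)=\Gamma_\nu+ZYZ,\qquad Y=\nu(C_{I,I}-\mathbf I),$$
where $Z$ is the diagonal matrix of batch signs. The matrix $Y$ is symmetric with zero diagonal. Write $|Y|^2=\sum_{i<k}Y_{ik}^2$ and
$$\Phi_\nu(Y,\delta)=\mathbb E_ZW(\Gamma_\nu+ZYZ,\delta).$$
From here through Lemma 2, constants depend only on $b$ and $t$.

Suppose $t<1$. Write $\pi=(\mathbf 1+\xi)/b$ with $\xi\perp\mathbf 1$, and put $y=\mathbf 1^\top Y\mathbf 1$. To second order in $(Y,\xi)$, the exponent in (3) at $(\mathbf I+Y,0)$ is
$$t+\frac{ty}{2b}-\frac{ty^2}{8b^2}+\frac tb\,\xi^\top Y\mathbf 1-\frac{1-t}{2b}\|\xi\|^2.\tag{6}$$
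So the uniform vector is a nondegenerate local maximizer at $(\mathbf I,0)$. By the implicit function theorem, it has a neighborhood $U$ in which the maximizer is unique and depends smoothly on $(\Gamma,\delta)$ near $(\mathbf I,0)$. At $(\Gamma_\nu,0)$ this maximizer is still uniform, by permutation symmetry. Let $\widetilde W\le W$ and $\widetilde\Phi\le\Phi$ be the smooth functions obtained by maximizing over $U$ only.

Maximize (6) over $\xi$ and exponentiate. To second order,
$$e^{-t}\,\widetilde W(\mathbf I+Y,0)=1+\frac{ty}{2b}+\frac{(t^2-t)y^2}{8b^2}+\frac{t^2}{2b(1-t)}\Big(\|Y\mathbf 1\|^2-\frac{y^2}b\Big).$$
When $Y$ is replaced by $ZYZ$, the averages of $y$, $y^2$ and $\|Y\mathbf 1\|^2$ are $0$, $4|Y|^2$ and $2|Y|^2$. Also, $\widetilde\Phi_\nu$ is invariant under $Y\mapsto ZYZ$, so its $Y$-gradient vanishes at $Y=0$. By smoothness,
$$\nabla_Y\widetilde\Phi_\nu(0,\delta)=0,\qquad\nabla^2_Y\widetilde\Phi_\nu(Y,\delta)=2A\,\mathrm{Id}+O(\nu+|Y|+\|\delta\|),\tag{7}$$
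where
$$A=\frac{te^t}{2b^2(1-t)}\big[2(b-2)t-(1-t)^2\big].$$
For $0<t<1$, the sign of $A$ is the sign of $t-t_c$.

Now suppose $t<2/b$. For nonuniform $\pi$, put $v=b\|\pi-\mathbf 1/b\|_2^2>0$. Pinsker's inequality gives
$$\mathrm{KL}(\pi)\ge\tfrac12\|\pi-\mathbf 1/b\|_1^2\ge v/b>t(\sqrt{1+v}-1).$$
The uniform vector is thus the unique global maximizer at $(\mathbf I,0)$. It follows that $\Phi=\widetilde\Phi$ near the origin.

Since $|Y|=O(\nu)$, (7) yields
$$\Phi_\nu(Y,0)=e^{t\sqrt{1+(b+1)\nu}}+(A+O(\nu))|Y|^2 .$$
The average of $|Y|^2$ over $I$ is $b(b-1)q(C)/(8d^2)$. On $\mathcal M$ we have $\Delta=0$, $\delta=0$ and $L=\ell(\gamma)=\beta(1+o(1))$. Lemma 1 and Proposition 1 complete the proof. ∎

### B.4 Proof of Theorem 2

Let $Y^*=\nu(\mathbf 1\mathbf 1^\top-\mathbf I)$. Set $R_*=\Phi_\nu(Y^*,0)$ if $t<t_c$, and $R_*=\Phi_\nu(0,0)$ if $t>t_c$.

**Lemma 2.** *Let $d\ge d_0(b,t)$. Let $Y=\nu(X-\mathbf I)$, where $X$ is a convex combination of matrices $ss^\top$ with $s\in\{\pm1\}^b$, and let $\delta\perp\mathbf 1$. Then $\Phi_\nu(Y,\delta)\ge R_*$. Equality requires $X=ss^\top$ for some $s$ if $t<t_c$, and $X=\mathbf I$ if $t>t_c$.*

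*Proof.* Every matrix $\Gamma$ that occurs satisfies $b\pi^\top\Gamma\pi\ge1$. The Gibbs formula therefore gives $\Phi_\nu(Y,\delta)\ge e^tb^{-1}\sum_ie^{-\delta_i}$. For each $r>0$ there is thus $c_r>0$ such that
$$\|\delta\|\ge r\quad\Longrightarrow\quad\Phi_\nu(Y,\delta)\ge e^t+c_r.\tag{8}$$
In each case below, we first choose $r$ small and then take $d$ large.

*Case $t<t_c$.* Since $t_c\le2/b$, we have $\Phi=\widetilde\Phi$ near the origin and $R_*=e^t+O(\nu)$. By (8) we may assume $\|\delta\|\le r$. By (7), $\Phi_\nu(\cdot,\delta)$ is then strictly concave. It takes the value $\Phi_\nu(Y^*,\delta)$ at every $X=ss^\top$, so it is strictly larger at every other $X$. Finally, $\Phi_\nu(Y^*,\cdot)$ is convex and permutation invariant. Its minimum over $\delta\perp\mathbf 1$ is therefore attained at $0$.

*Case $t\ge1$, $t>t_c$.* Let $\pi$ maximize (3) at $(\Gamma_\nu,0)$. Its entries are positive, because entropy has infinite slope at the boundary. Permute them so that $\pi^\top\delta\le0$, and use this $\pi$ for every $Z$. The function $u\mapsto e^{t\sqrt u}$ is strictly convex on $[1,\infty)$. The variable $\pi^\top ZYZ\pi$ has mean zero and is nonconstant unless $Y=0$. Jensen's inequality gives the claim.

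*Case $t_c<t<1$.* Here $b\ge3$. Suppose first that the uniform vector is a global maximizer at $(\Gamma_\nu,0)$. Then $R_*=\widetilde\Phi_\nu(0,0)=e^t+O(\nu)$, and (8) handles $\|\delta\|\ge r$. For smaller $\delta$, (7) gives
$$\Phi_\nu(Y,\delta)\ge\widetilde\Phi_\nu(0,\delta)+\tfrac A2|Y|^2\ge R_*+\tfrac A2|Y|^2 .$$
The last step uses the uniform vector as a test point in (3).

Otherwise, a global maximizer $\pi$ lies outside $U$. The first-order conditions bound all the ratios $\pi_i/\pi_k$ independently of $\nu$. So $\pi$ lies in a fixed compact set of positive, nonuniform probability vectors. Use all its permutations $\pi'$ as test points. Taylor expansion and Jensen's inequality give
$$\log\Phi_\nu(Y,\delta)\ge\log R_*+\Xi-O(|Y|^2),\qquad \Xi=\mathbb E_Z\max_{\pi'}\big[c\,\pi'^\top ZYZ\pi'-\pi'^\top\delta\big].$$
Here $c=t\sqrt b/(2\sqrt{\pi^\top\Gamma_\nu\pi})$ lies in a fixed compact subset of $(0,\infty)$.

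The bracket averages to zero over $Z$ and $\pi'$, so $\Xi\ge0$. If $\Xi=0$, then for every $Z$ the bracket does not depend on $\pi'$. Comparing the coefficients of $1$ and $z_iz_k$ shows that neither $\pi'^\top\delta$ nor $Y_{ik}\pi'_i\pi'_k$ depends on $\pi'$. Since $\pi$ is positive and nonuniform and $b\ge3$, this forces $\delta=0$ and $Y=0$. Homogeneity and compactness now give $\Xi\ge c'(|Y|+\|\delta\|)$ with $c'>0$. This dominates the error term for large $d$. ∎

**From one batch to all batches.** Let $\delta\in\mathbb R^{\mathcal X}$ have mean zero. The function $R(C,\cdot)$ is convex. It is invariant under $\delta_x\mapsto\delta_{-x}$, since $B$ and $-B$ have the same law and the same $\Gamma_B$. Replacing $\delta$ by its even part therefore does not increase $R$.

For even $\delta$, let $m_I$ be its mean over the index set $I$. Lemma 2 and Jensen's inequality give
$$R(C,\delta)\ge R_*\,\mathbb E_Ie^{-m_I}\ge R_*.\tag{9}$$
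Equality requires $q(C)=1$ if $t<t_c$, and $q(C)=0$ if $t>t_c$.

**Minimizing over networks.** Let $\delta_x=f_\theta(x)-\gamma$, with mean $\bar\delta$. By (2),
$$\widehat J:=\frac{J_\rho}\beta-\gamma=\frac{L+\kappa}\beta+\bar\delta+\frac{\Delta^2}{4\sqrt d}.$$
There is a network in $\mathcal M$ with $R(C,0)=R_*$. For $t<t_c$, take two opposite neurons. For $t>t_c$, take a Sylvester Hadamard matrix of order $2^k\in(d,2d]$ and keep $d$ nonconstant columns. Its rows, with equal weights, have mean zero and give $C=\mathbf I$.

Rescale this network so that $\delta\equiv\log R_*$. By Lemma 1, it has $\widehat J=1+\log R_*+o(1)$. Every global minimizer has at most this value.

The convex functions $u\mapsto\ell(\gamma+u)/\beta+u$ converge to $e^{-u}+u$, so they are uniformly coercive for small $\lambda$. Since $\kappa\ge0$, global minimizers have bounded $\delta$ and $\Delta$, and Lemma 1 applies to them. Every limit point $(C,\delta)$ of minimizers, with arbitrary widths, satisfies
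$$1+\log R_*\ge e^{-\bar\delta}R(C,\delta-\bar\delta)+\bar\delta\ge1+\log R(C,\delta-\bar\delta).$$
So equality holds in (9). This proves that $q(C)\to1$ for $t<t_c$ and $q(C)\to0$ for $t>t_c$, uniformly.

Lemma 1 also gives $f_\theta(z_ie_i+z_ke_k)/\gamma=1+z_iz_kC_{ik}+o(1)$. In a symmetric ensemble, the mean of the left side does not depend on the signs, so it is $1+o(1)$. Hence $\mathbb D=\mathbb E\,q(C)+o(1)$. When $q(C)\to1$, the weights concentrate on one pair $\pm s$, and Lemma 1 gives the last assertion. ∎

## C Proofs for Section 4

We use two standard facts.

**Fact 1** (Falconer, 1983; Li et al., 2022). Let a smooth function $J$ have a smooth manifold of minimizers, and suppose that at each point of it the kernel of the Hessian equals the tangent space. Then the set of points whose gradient flow converges to a point of this manifold is open. Convergence is exponential, and the limit map $\Pi$ is smooth on that set. On the manifold, $D\Pi$ is the orthogonal projection onto the tangent space.

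Since $\Pi$ is constant along trajectories, it follows that $D\Pi\,\nabla J=0$ and that $\Pi$ is a submersion.

**Fact 2** (Kushner and Yin, 2003). Consider a recursion with step $\eta$ whose update is drawn independently from finitely many vector fields. Suppose these are smooth near a compact solution arc of the mean ODE. Then the recursion converges to that arc in probability as $\eta\to0$.

### C.1 Proof of Theorem 3

**Step 1: SGD.** Fix the initial sign patterns $s_j$. Write $u_{ji}=s_{ji}w_{ji}$ and $v_j=(a_j,u_j)$. While all entries of the $v_j$ are positive,
$$f_\theta(ze_i)=\sum_{j:\,s_{ji}=z}a_ju_{ji}.$$
We use this polynomial to define a *gated network* for all real $v_j$. Identity (2) holds for it, with $\Delta^2=\sum_j\|u_j-a_j\mathbf 1/\sqrt d\|^2$.

Let $\bar v=(1,\mathbf 1/\sqrt d)$ and $M=2\gamma\sqrt d$. When every pattern occurs, the minimizers are given by $v_j=a_j\bar v$ and $\sum_ja_j^2(1,s_j)=(M,0)$. Those in which every pattern has positive weight form a manifold $\mathcal M^\circ$, because the vectors $(1,s)$ span $\mathbb R^{d+1}$. By (2), the Hessian kernel consists of the directions that preserve, to first order, both $u_j=a_j\mathbf 1/\sqrt d$ and the training outputs. This is the tangent space, so Fact 1 applies.

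The gradient flow is
$$\dot a_j=\alpha_{s_j}^\top u_j-2\lambda a_j,\qquad\dot u_j=a_j\alpha_{s_j}-2\lambda u_j,\qquad(\alpha_s)_i=-\frac{\ell'(f_\theta(s_ie_i))}{2d}>0.\tag{10}$$
It preserves positivity. It also induces a closed ODE for the matrices $G_s=\sum_{j:s_j=s}v_jv_j^\top$. These matrices therefore evolve as they do in a *reference* gated network with $d+1$ neurons per pattern, initialized at the columns of $G_s(0)^{1/2}$. The size of the reference network does not depend on $N$.

The mean $\bar G=\mathbb EG_s(0)$ is positive definite and does not depend on $s$ or $N$. Start the reference network from $G_s=\bar G$ for all $s$. By symmetry under signed permutations, all training outputs equal $\bar f$ at all times. So all neurons obey the same linear equation (10), and their components orthogonal to $\bar v$ decay exponentially. The positive quantity $m=\frac12\sum_j\langle v_j,\bar v\rangle^2$ satisfies
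$$\dot m=\frac{\ell'(\gamma)-\ell'(\bar f)}{\sqrt d}\,m,\qquad\bar f=\frac m{4\sqrt d}+o(1).$$
Hence $m\to4\gamma\sqrt d$. The flow converges to a point of $\mathcal M^\circ$ at which all patterns have equal weight.

Let $\mathcal E_N=\{\max_s\|G_s(0)-\bar G\|\le r\}$, with $r$ small and independent of $N$. Hoeffding's inequality gives the stated probability. By Fact 1, on $\mathcal E_N$ the reference network converges exponentially, and its limiting pattern weights are Lipschitz functions of the $G_s(0)$. Their mean squared distance from $2^{-d}$ is therefore $O(1/N)$.

In the original network, it follows that $\Delta\to0$ and that $\alpha_s\to2\lambda\mathbf 1/\sqrt d$ exponentially. By (10) and positivity, the time derivative of $\log\langle v_j,\bar v\rangle$ is $O(\|\alpha_{s_j}-2\lambda\mathbf 1/\sqrt d\|)$, which is integrable. Thus the flow converges to a point $\theta_\infty$ in
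$$\mathcal M^+=\{\theta\in\mathcal M^\circ:\ a_j>0\text{ for all }j\}.$$
The closure of the trajectory lies in the positive orthant, where the gated and ReLU networks agree. Fact 2 proves (a).

Given the patterns, the initial point has a density, and $\Pi$ is a submersion. Hence *$\theta_\infty$ almost surely avoids any fixed null subset of $\mathcal M^+$.*

**Step 2: The limiting flow of SAM.** Every pattern occurs on $\mathcal E_N$, so $\nabla L_B\ne0$ in the positive orthant. On compact subsets of the orthant, the mean direction of (1) is
$$-\nabla J_0-\rho\nabla S+O(\rho^2),\qquad S=\mathbb E_B\|\nabla L_B\| .$$
Let $\theta^\rho$ solve the mean ODE. Let $\Theta$ be the Riemannian gradient flow of $S$ on $\mathcal M^+$, started at $\theta_\infty$. Step 3 shows that $\Theta$ exists for all time.

On bounded time intervals, $\theta^\rho$ converges to the flow (10) as $\rho\to0$. It therefore enters a thin neighborhood of the arc $\Theta([0,T])$, with $\Pi(\theta^\rho)=\theta_\infty+o(1)$. In this neighborhood, the Hessian condition makes $e=J_0-\min J_0$ comparable both to the squared distance from $\mathcal M^+$ and to $\|\nabla J_0\|^2$. Thus $\dot e\le-ce+O(\rho^2)$, and the distance at time $\tau$ is $O(e^{-c'\tau}+\rho)$. Fact 1 gives
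$$\frac d{d\tau}\Pi(\theta^\rho)=-\rho\operatorname{grad}S(\Pi(\theta^\rho))+O(\rho e^{-c'\tau}+\rho^2).$$
By Grönwall's inequality, the trajectory stays in the neighborhood until time $T/\rho$, and $\theta^\rho(T/\rho)\to\Theta(T)$. Fact 2 transfers this conclusion to the iterates. The same argument applies to the unnormalized update, with $S=\frac12\mathbb E_B\|\nabla L_B\|^2$.

On $\mathcal M^+$, formula (5) is exact. With $z=\sum_{x\in B}x$, it gives
$$\|\nabla L_B\|^2=c_0^2\,\big(2bd+b^2+z^\top Cz\big)$$
for a constant $c_0>0$. We have $\mathbb E\,z^\top Cz=b$, and $z^\top Cz=1$ when $b=1$. So $S$ is constant on $\mathcal M^+$ in both cases of (c), which proves (c).

In case (b), $S=-\Psi(C)$, where
$$\Psi(C)=-c_0\,\mathbb E\sqrt{2bd+b^2+z^\top Cz}.$$
Let $\mathcal V$ be the space of symmetric matrices with zero diagonal. We take derivatives of $\Psi$ within $\mathcal V$. For $Q\in\mathcal V$,
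$$D^2\Psi[Q,Q]\ge c\,\mathbb E(z^\top Qz)^2=\frac{2c\,b(b-1)}{d(d-1)}\|Q\|_F^2.\tag{11}$$
So $\Psi$ is strongly convex on the convex hull of the matrices $ss^\top$. It has the same value at all these matrices, and they are therefore exactly its maximizers.

**Step 3: Coordinates for the limiting flow.** Identify $\mathcal M^+$ with
$$\mathcal P=\Big\{p>0:\ \sum_jp_j=1,\ \sum_jp_js_j=0\Big\}.$$
The induced metric is $\frac M2\sum_jdp_j^2/p_j$. The flow $\Theta$ is thus
$$\frac d{d\tau}\log p_j=\frac2M\,s_j^\top\nabla\Psi(C)s_j+\zeta^\top s_j+\zeta_0,\tag{12}$$
where $(\zeta,\zeta_0)$ are the unique multipliers that preserve the constraints.

For $H\in\mathcal V$ and $p\in\mathcal P$, define $H\star p\in\mathcal P$ by
$$(H\star p)_j\propto p_j\exp\big(s_j^\top Hs_j+h^\top s_j\big).$$
Here $h$ minimizes the logarithm of the normalizing sum. That function is strictly convex and coercive because all patterns occur. So $h$ is unique and smooth, and it is characterized by $\sum_j(H\star p)_js_j=0$. It follows that $\star$ is a smooth action of the additive group $\mathcal V$ on $\mathcal P$.

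Fix $p$ and write $C(H)$ for the matrix $C$ of $H\star p$. If $H$ solves
$$\dot H=F(H):=\frac2M\nabla\Psi(C(H)),\tag{13}$$
then $H\star p$ solves (12). The field $F$ is smooth and bounded, so both flows exist for all time.

**Step 4: The flow expands volume until it collapses.** Let $\mu_H(s)$ be the total weight of pattern $s$ in $H\star p$. Along a direction $Q\in\mathcal V$, the derivative of $\log(H\star p)_j$ has the form $s_j^\top Qs_j-\zeta^\top s_j-\zeta_0$. The differentiated constraints are the normal equations for regressing $s^\top Qs$ on $(1,s)$ under $\mu_H$. Hence $DC(H)$ is symmetric and positive semidefinite, and
$$\langle Q,DC(H)Q\rangle=\min_{\zeta,\zeta_0}\mathbb E_{\mu_H}\big(s^\top Qs-\zeta^\top s-\zeta_0\big)^2.\tag{14}$$

We claim that $h$ is bounded over all $H\in\mathcal V$. Otherwise, along some sequence, $\|h\|\to\infty$ and $h/\|h\|\to\hat h$. We have
$$\frac{\mu_H(s)}{\mu_H(-s)}=e^{2h^\top s}\frac{\mu_0(s)}{\mu_0(-s)}.$$
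So eventually $\mu_H(s)-\mu_H(-s)$ has the sign of $\hat h^\top s$ whenever $\hat h^\top s\ne0$. This gives $\sum_s(\mu_H(s)-\mu_H(-s))\,\hat h^\top s>0$, contradicting $\mathbb E_{\mu_H}s=0$.

Consequently, $\mu_H$ is at least $c_p$ times its symmetrization under $s\mapsto-s$, where $c_p>0$ does not depend on $H$. Even and odd functions are orthogonal under the symmetrization, and even functions keep their distribution. So (14) is at least $c_p\operatorname{Var}_{\mu_H}(s^\top Qs)$. Summing over the orthonormal basis $(e_ie_k^\top+e_ke_i^\top)/\sqrt2$, $i<k$, gives
$$\operatorname{tr}DC(H)\ge c_p\,d(d-1)\big(1-q(C(H))\big).$$
Together with (11), this yields
$$\operatorname{div}F(H)=\frac2M\operatorname{tr}\big(D^2\Psi\,DC(H)\big)\ge c_p'\big(1-q(C(H))\big).\tag{15}$$

Fix $r,\epsilon>0$. Consider the closed set of starting points with $\|H\|\le r$ whose trajectories under (13) satisfy $q\le1-\epsilon$ at all times. By (15) and Liouville's formula, the flow multiplies its volume by at least $e^{c_p'\epsilon\tau}$ by time $\tau$. But $F$ is bounded, so the image lies in a ball of radius $r+O(\tau)$. The set must therefore have volume zero.

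Call a point of $\mathcal P$ *bad* if $\sup_\tau q<1$ along its trajectory. We have shown that, for every $p$, the point $H\star p$ is bad only for a null set of $H$. By Fubini's theorem, there is an $H$ for which $\{p:H\star p\text{ is bad}\}$ is null. Since $p\mapsto H\star p$ is a diffeomorphism, the bad set is null. By Step 1, $\theta_\infty$ is almost surely not bad.

Along a trajectory that is not bad, $C$ comes arbitrarily close to the finite set $\{ss^\top\}$. Since $\Psi$ is nondecreasing along the flow, it tends to its maximum. Its maximizers are isolated, so $C$ converges to a single $ss^\top$. The weights then concentrate on $\pm s$, and $f_{\Theta(T)}(x)\to\gamma|s^\top x|$.

The initialization, the set $\mathcal E_N$ and the update are all invariant under coordinate sign changes. These act transitively on antipodal pairs, so $\pm s$ is uniform. Proposition 1 gives $\mathbb D=1$. ∎

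### C.2 Proof of Corollary 1

A collapsed predictor scores the two patches as $\gamma|{\pm1}+\sigma U|$ and $\gamma\sigma|U'|$, where $U$ and $U'$ are independent sums of $d$ random signs. By the central limit theorem, the probability that the first exceeds the second tends to $1/2$, and the probability of a tie tends to zero.

Now let $U$ be a sum of $d-1$ random signs. On a patch whose coordinates have absolute values $r,\sigma,\dots,\sigma$,
$$f^{\rm avg}=\gamma\,\mathbb E\max(r,\sigma|U|).$$
The blank patch has $r=\sigma$, while the signal patch has $r\ge1-\sigma>\sigma$. Since $\mathbb P(|U|\le1)>0$, the signal patch always receives the strictly larger score. ∎
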